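# On the minimax cost of a second conditioning variable in additive partial correlation

Claude

*Autonomous unpublished manuscript*

## Summary

We determine how accurately the additive conditional covariance operator can be estimated when the dependence among the conditioning variables is unknown. The kernel is bounded and the conditioning variables have uniform marginals. Their correlation operator is bounded below and differs from the identity by an element of a Schatten ball of order $q$; their copula need not be smooth. When the additive regressions have smoothness $s<1/4$, one conditioning variable permits the rate $n^{-4s/(4s+1)}$. For any fixed larger number of conditioning variables, we show that the minimax rate is
$$n^{-2s}\exp\big[-\{1+o(1)\}\{2s(1-4s)q^{-1}\log n\log\log n\}^{1/2}\big].$$
For two binary nodes with residual variances bounded away from zero, the same rate governs estimation of the additive partial correlation operator and detection of an edge. A version holds for every $s>0$ when the radius of the smoothness class is a suitable power of $n$. For $s<1/4$, the exponent $2s$ cannot be improved even if the additive model is correctly specified. In particular, the one-dimensional rate for the error variance in additive regression does not extend from independent to dependent covariates.

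*Some key words*: Additive conditional independence; Additive partial correlation operator; Copula; Graphical model; Minimax rate; Schatten class.

## 1. Introduction

We show that additive partial correlation, although built from one-dimensional kernels, cannot always be estimated at one-dimensional rates. The loss is a power of the sample size, and it appears as soon as the graph has four nodes.

Let $X=(U,V,W_1,\ldots,W_d)$ be a random vector, and write $W=(W_1,\ldots,W_d)$. In the additive semigraphoid model of Li et al. (2014), nodes $U$ and $V$ are unconnected when functions of $U$ and of $V$ become uncorrelated after additive regression on $W$. This relation is written $U\perp\!\!\!\perp_{\rm A}V\mid W$. Lee et al. (2016) characterized it by the additive conditional covariance operator $\Sigma_{UV|W}$ and by its rescaled version, the additive partial correlation operator $\Theta_{UV|W}$. Their Theorem 3 gives a rate for $\Sigma_{UV|W}$ that is at best $n^{-1/6}$ and does not involve $d$. It rests on compactness of the correlation operators between the $W_j$ and on smoothness of the additive regressions. We ask what the best possible estimator achieves under quantitative forms of these two assumptions.

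There are good reasons to expect the answer to be the same for every $d$. Additive regression functions can be estimated at one-dimensional rates (Stone, 1985); see Ferrere et al. (2026) for recent work on unknown dependent designs. For quadratic functionals and expected conditional covariances, the one-dimensional rate at smoothness $s<1/4$ is $n^{-4s/(4s+1)}$ when the design is known (Bickel & Ritov, 1988; Robins et al., 2008, 2009). Shen et al. (2020, § 4.2.2) obtained this rate for the error variance of an additive model with independent covariates, and left the dependent case open. Later work on conditional covariance operators, such as Lee et al. (2020) and Tang & Li (2026), gives convergence rates and limit distributions for particular estimators.

Unknown designs are known to be costly in other problems. Verzelen & Gassiat (2018) and Kong & Valiant (2018) studied the effect of an unknown covariance matrix on variance estimation in high-dimensional linear models. Rough design densities in fully nonparametric models were studied by Aronow & Lopatto (2026) for the error variance and by Park (2026) for the expected conditional covariance. Here the dimension is fixed and the marginal distribution of every $W_j$ is known. With one conditioning variable the design is therefore known completely, and the loss that we find comes from the copula of $W$ alone.

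For $d\geqslant2$ we prove upper and lower bounds that agree in the power of $n$ and in the leading constant of a further, subpolynomial factor. The constant is determined by the degree of compactness. We also show that the loss in the power of $n$ persists in correctly specified models, which answers the question of Shen et al. (2020) in the negative. All proofs are in the Supplementary Material, which follows § 6.

## 2. Additive operators and model classes

### 2·1. *The two operators*

Let $\kappa$ be a measurable kernel on $\mathbb R$ with separable reproducing kernel Hilbert space $\mathscr H$. Suppose that $\kappa(x,x)\leqslant1$ and $\kappa(\cdot,1)\neq\kappa(\cdot,-1)$. Put $\phi_U=\kappa(\cdot,U)$ and $\phi_V=\kappa(\cdot,V)$. For an $\mathscr H$-valued function $f$, write $\|f\|_2^2=E\|f(X)\|_{\mathscr H}^2$. Operators on $L_2(P_X)$ act on such functions coordinatewise.

Let $A$ map $(f_1,\ldots,f_d)$, in the direct sum of the centred spaces $L_2(P_{W_j})$, to $\sum_jf_j(W_j)$. As in Assumption 3 of Lee et al. (2016), take the kernel spaces of the $W_j$ to be dense in $L_2$ modulo constants. The correlation operator of $W$ is then identified with $C_{WW}=A^*A$. Its diagonal blocks are identities and its other blocks are conditional expectations.

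Let $\Pi$ be the projection onto the additive functions of $W$, constants included. Since $AC_{WW}^{-1}A^*$ projects onto the centred additive functions, Definition 4 of that paper amounts to
$$\Sigma_{UV|W}=E\{(\phi_U-\Pi\phi_U)\otimes(\phi_V-\Pi\phi_V)\}.\tag{1}$$
The operator $\Theta_{UV|W}$ is defined, on the closures of the relevant ranges, by $\Sigma_{UV|W}=\Sigma_{UU|W}^{1/2}\Theta_{UV|W}\Sigma_{VV|W}^{1/2}$.

Suppose that $U,V\in\{-1,1\}$. Put $g=\{\kappa(\cdot,1)-\kappa(\cdot,-1)\}/2$ and $\psi_{UV}=E\{(U-\Pi U)(V-\Pi V)\}$. Then $\phi_U-Ug$ is constant, $0<\|g\|\leqslant1$, and
$$\Sigma_{UV|W}=\psi_{UV}\,g\otimes g,\qquad \Theta_{UV|W}=\frac{\psi_{UV}}{(\psi_{UU}\psi_{VV})^{1/2}}\,\frac{g\otimes g}{\|g\|^2}.\tag{2}$$
In this case $U\perp\!\!\!\perp_{\rm A}V\mid W$ if and only if $\psi_{UV}=0$.

### 2·2. *Model classes*

Fix $d$, positive constants $s,q,M,L_0$, and $\mu\in(0,1)$. Let $\mathscr A_k$ consist of the additive functions of $W$ whose components are polynomials of degree less than $t=\lceil s\rceil$ on each of $k$ equal subintervals of $[0,1]$. Let $\Pi_k$ be the projection onto $\mathscr A_k$.

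*Assumption* 1. Each $W_j$ is uniform on $[0,1]$.

*Assumption* 2. We have $C_{WW}\geqslant\mu I$, and $C_{WW}-I$ is compact with ${\rm tr}(|C_{WW}-I|^q)\leqslant M$.

*Assumption* 3. For $\phi\in\{\phi_U,\phi_V\}$ and every $k\geqslant1$, $\|\Pi\phi-\Pi_k\phi\|_2\leqslant L_nk^{-s}$.

Assumption 2 quantifies the compactness assumption of Lee et al. (2016). With $q=2$, its second part bounds the mean square contingencies of the pairs $(W_i,W_j)$. Assumption 3 holds if the additive components have Hölder or Sobolev norms of order $s$ bounded by a suitable multiple of $L_n$.

Throughout, we take
$$L_n=L_0n^{s-\beta/2},\qquad 0<\beta<1/2,\tag{3}$$
with $\beta$ fixed. The main case is a fixed radius, for which $\beta=2s$ and $s<1/4$. Other values of $\beta$ allow smoother regressions with large norms. Let $\mathcal P_n$ be the class of distributions satisfying Assumptions 1–3. Let $\mathcal B_n$ be the subclass in which $U,V\in\{-1,1\}$ and $\psi_{UU},\psi_{VV}\geqslant1/2$.

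The smoothness condition of Lee et al. (2016), their Assumption 4, says that $\Pi f(U)=(T_{WU}f)(W)$ up to a constant for every $f\in\mathscr H$, where $T_{WU}$ is a Hilbert–Schmidt operator. If a fixed Laplacian kernel is used for the $W_j$, their kernel spaces are first-order Sobolev spaces. Apply the Poincaré inequality on each subinterval and sum over an orthonormal basis of $\mathscr H$. This shows that
$$\max(\|T_{WU}\|_{\rm HS},\|T_{WV}\|_{\rm HS})\leqslant L_n\tag{4}$$
implies Assumption 3 with $s=1$, after a change of $L_0$.

### 2·3. *Other notation*

We observe $n$ independent copies of $X$. The risk of an estimator of an operator is its expected Hilbert–Schmidt error. Two sequences of hypotheses are *indistinguishable* if the infimum, over all tests, of the sum of the two maximal error probabilities tends to one. Put
$$\Lambda_n=(\log n\log\log n)^{1/2},\qquad r_n(c)=n^{-\beta}\exp(-c\Lambda_n),\qquad c_*=\{2s(1-2\beta)/q\}^{1/2}.$$

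## 3. Estimators

### 3·1. *Chains of one-dimensional smoothers*

Let $K_k(x,y)$ be the kernel of the projection of $L_2[0,1]$ onto the piecewise polynomials of § 2·2. Define
$$S_k(w,w')=\sum_{j=1}^dK_k(w_j,w'_j)-(d-1),\qquad (S_kf)(w)=E\{S_k(w,W)f(X)\}.$$
The operator $S_k$ depends on the distribution, but its kernel is known. Products of these operators can therefore be estimated without bias, by statistics of the type used by Robins et al. (2008) and Kong & Valiant (2018).

For $\phi,\phi'\in\{\phi_U,\phi_V\}$ and $m\geqslant0$, let $\Gamma=E(\phi\otimes S_{k_1}\cdots S_{k_m}\phi')$. Take $m+1$ disjoint subsamples of size $N$. Let $\hat\Gamma$ be the average of
$$F=\phi(X^0)\otimes\phi'(X^m)\prod_{i=1}^mS_{k_i}(W^{i-1},W^i)\tag{5}$$
over all choices of $X^i$ from the $i$th subsample.

**Lemma 1.** *Under Assumption 1, if all $k_i\geqslant N$, then with $B=d(t^2+1)$,*
$$E\|\hat\Gamma-\Gamma\|_{\rm HS}^2\leqslant2(2B^2)^mN^{-1}\prod_{i=1}^m(k_i/N).$$
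*The same bound holds when the tensor product is replaced by the inner product.*

If $C_{WW}=I$, then $S_k=\Pi_k$ and chains with $m\leqslant1$ suffice. This gives the operator form of the familiar one-dimensional rate, which we record for comparison.

**Proposition 1.** *Over the members of $\mathcal P_n$ with pairwise independent $W_j$, and hence over all of $\mathcal P_n$ when $d=1$, the minimax risk for $\Sigma_{UV|W}$ is $O\{n^{-(2s+\beta)/(4s+1)}\}$.*

### 3·2. *A multiresolution estimator*

In general $I-\Pi_k$ must be approximated by a polynomial in $S_k$. The next lemma is the argument behind the superlinear convergence of conjugate gradients (Winther, 1980).

**Lemma 2.** *Under Assumptions 1 and 2, $S_k$ is self-adjoint with range $\mathscr A_k$. For each $r\geqslant1$ there is a polynomial $\pi$ of degree at most $r$, with $\pi(0)=1$ and absolute coefficients summing to at most $(1+1/\mu)^r$, such that*
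$$|\pi(\lambda)|\leqslant\epsilon_r=(2/\mu)^r(M/r)^{r/q}$$
*at every nonzero eigenvalue $\lambda$ of $S_k$.*

Each use of a fine resolution inflates the variance. We therefore remove most of the error at coarse resolutions, as in the cascadic multigrid method (Bornemann & Deuflhard, 1996). Given $0<c<c_*$, fix an integer $J$ with $(c/c_*)^2(1+1/J)<1$, and put
$$r_0=\Big\lceil\frac{2q\log n}{\log\log n}\Big\rceil,\qquad r=\Big\lceil\frac{cq}{J}\Big(\frac{\log n}{\log\log n}\Big)^{1/2}\Big\rceil,\qquad \bar m=r_0+Jr,$$
$$N=\lfloor n/(2\bar m+1)\rfloor,\qquad b=\lfloor\epsilon_r^{-1/s}\rfloor,\qquad k_i=Nb^i\quad(i=0,\ldots,J).$$
For coefficients $z=(z_\alpha)$ indexed by $0\leqslant\alpha_0\leqslant r_0$ and $0\leqslant\alpha_1,\ldots,\alpha_J\leqslant r$, let
$$R_z=\sum_\alpha z_\alpha S_{k_J}^{\alpha_J}\cdots S_{k_0}^{\alpha_0},\qquad \mathcal Z=\Big\{z:z_{(0,\ldots,0)}=1,\ \sum_\alpha|z_\alpha|\leqslant(1+1/\mu)^{\bar m}\Big\}.$$
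The polynomials in Lemma 2 depend on the unknown copula, so we choose $z$ from the data.

*Step* 1. Expand $\|R_z\phi_U\|_2^2$, $\|R_z\phi_V\|_2^2$ and $E(R_z\phi_U\otimes R_{z'}\phi_V)$ in $z$ and $z'$. By self-adjointness every coefficient is a chain. Estimate it by (5), or by its inner product version.

*Step* 2. Let $\hat z_U$ and $\hat z_V$ be measurable minimizers over $\mathcal Z$ of the first two estimated expressions.

*Step* 3. Let $\hat\Sigma_{UV|W}$ be the third estimated expression evaluated at $(\hat z_U,\hat z_V)$.

## 4. Minimax rates

**Theorem 1.** *For $0<c<c_*$, the estimator of § 3·2 satisfies*
$$\sup_{\mathcal P_n}E\|\hat\Sigma_{UV|W}-\Sigma_{UV|W}\|_{\rm HS}\leqslant r_n\{c+o(1)\}.$$
*The same bound holds for the corresponding estimators of $\Sigma_{UU|W}$ and $\Sigma_{VV|W}$.*

The next theorem shows that $c_*$ cannot be exceeded, even if one only wishes to decide whether an edge is present.

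**Theorem 2.** *Let $d\geqslant2$ and $c>c_*$. Within $\mathcal B_n$, the hypotheses*
$$U\perp\!\!\!\perp_{\rm A}V\mid W\qquad\text{and}\qquad\min(\|\Sigma_{UV|W}\|_{\rm HS},\|\Theta_{UV|W}\|_{\rm HS})\geqslant r_n(c)$$
*are indistinguishable. For $s=1$ this remains true if (4) is also imposed.*

The example behind Theorem 2 joins $U$ to $V$ through functions $h_1(W_1),h_2(W_2),h_3(W_1),\ldots,h_\ell(W_2)$, each correlated only with its neighbours. The product of the signs of these correlations decides whether the edge is present. Each function oscillates randomly on cells shorter than $1/n$, so learning that product requires a chain of observations in which successive members share a cell. Such chains are rare. The middle functions have very small regression coefficients, and can therefore be put on much finer cells without violating smoothness. This grading of the cells produces the exact constant.

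**Corollary 1.** *Let $d\geqslant2$.*

(i) *The minimax risks for $\Sigma_{UV|W}$ over $\mathcal P_n$ and for $\Theta_{UV|W}$ over $\mathcal B_n$ are both of the form*
$$n^{-\beta}\exp[-\{c_*+o(1)\}(\log n\log\log n)^{1/2}].$$

(ii) *Within $\mathcal B_n$, thresholding separates $\Theta_{UV|W}=0$ from $\|\Theta_{UV|W}\|_{\rm HS}\geqslant r_n(c)$ with uniformly vanishing error probabilities if $c<c_*$. No procedure does so if $c>c_*$.*

*For $s=1$, both conclusions also hold with (4) in place of Assumption 3.*

Because $\beta<1/2$, the exponent $\beta$ is strictly smaller than the exponent $(2s+\beta)/(4s+1)$ in Proposition 1. With a fixed radius and $s=1/8$, for example, one conditioning variable permits $n^{-1/3}$, whereas two permit only $n^{-1/4+o(1)}$. Further conditioning variables change neither $\beta$ nor $c_*$.

The corollary also locates the rate $n^{-1/6}$ of Lee et al. (2016). Under Assumptions 1–3 with a fixed radius and $d\geqslant2$, that rate is uniformly attainable if and only if $s\geqslant1/12$. For $s\geqslant1/4$ this uses the fact that the fixed ball is contained in every ball (3).

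## 5. Correctly specified additive models

The operator (1) is defined by projection, and in the example above $E(U\mid W)$ is not additive. One might suspect that the loss is caused by this, or by the difference between additive and ordinary conditional independence. Neither is responsible.

Let $W$ satisfy Assumptions 1 and 2 and have a density within $\omega$ of one everywhere on $[0,1]^d$. Let $f$ be additive, with $|f|\leqslant1/2$ and $\|f-\Pi_kf\|_2\leqslant L_nk^{-s}$ for all $k$. Suppose that, for a constant $\psi$,
$$E(U\mid W)=E(V\mid W)=f(W),\qquad{\rm cov}(U,V\mid W)=\psi.$$
We consider two specifications.

Model I: $U,V\in\{-1,1\}$.

Model II: given $W$, the pair $(U,V)$ is normal with both variances equal to $1+\psi$.

Model I is contained in $\mathcal B_n$. In it, $\psi=0$ is equivalent to both ordinary and additive conditional independence.

**Theorem 3.** *Let $d\geqslant2$, $s\leqslant1/2$ and $\delta,\omega>0$. In each of Models I and II, the hypotheses $\psi=0$ and $\psi=n^{-\beta-\delta}$ are indistinguishable.*

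**Corollary 2.** *Let $d\geqslant2$ and $s<1/4$. Suppose that $U=\sum_jf_j(W_j)+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2)$ is independent of $W$, $\sigma^2\in[1,2]$, and the $f_j$ lie in a fixed Hölder ball of order $s$ on $[0,1]$. Let the design range over densities bounded by 2 whose marginals are uniform on subsets of $[0,1]$ of measure at least $3/4$. For every $\delta>0$, the minimax mean absolute error for $\sigma^2$ is at least $n^{-2s-\delta}$ for all large $n$.*

Marginal designs of this kind are allowed by Shen et al. (2020). Since $2s<4s/(4s+1)$, their additive rate fails without independence of the covariates.

## 6. Concluding remarks

Additive projection requires the inverse of $C_{WW}$. At resolutions finer than $1/n$, the data inform us about this inverse only through short chains of observations. Stronger compactness makes short chains more effective, but it changes only the subpolynomial factor in the rate.

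Our lower bounds concern uniform performance over classes with no smoothness restriction on the copula, so they do not conflict with the pointwise results of Lee et al. (2016). For $\Theta_{UV|W}$ we have proved a matching upper bound only for binary nodes. In Models I and II we have not identified the subpolynomial factor.

## Supplementary material

### S1. *Proofs of Lemmas 1 and 2 and Proposition 1*

*Proof of Lemma* 1. The kernel $K_k(x,y)$ vanishes unless $x$ and $y$ lie in the same subinterval, and its Legendre expansion gives $|K_k|\leqslant t^2k$. By Assumption 1, for every $w$,
$$E|S_k(w,W)|\leqslant B,\qquad E\{S_k(w,W)^2\}\leqslant B^2k.\tag{S1}$$
By Schur's test, the operator with kernel $|S_k(w,w')|$ has norm at most $B$ on $L_2(P_W)$.

The estimator is unbiased. Among pairs of tuples in the average, the fraction that coincide exactly at the positions in $\mathcal I\subseteq\{0,\ldots,m\}$ is at most $N^{-|\mathcal I|}$. Hence
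$$E\|\hat\Gamma-\Gamma\|_{\rm HS}^2\leqslant\sum_{\mathcal I\neq\emptyset}N^{-|\mathcal I|}E\|E(F\mid X^i,\,i\in\mathcal I)\|_{\rm HS}^2.\tag{S2}$$

Bound $\|F\|_{\rm HS}$ by $\prod_i|S_{k_i}(W^{i-1},W^i)|$. Integrating the variables before $\min\mathcal I$ and after $\max\mathcal I$, from the ends inwards, contributes at most $B$ per factor. Integrating the variables between consecutive elements $i<i'$ of $\mathcal I$ gives a function $G(W^i,W^{i'})$. By (S1) and the operator norm bound,
$$\sup_wE\{G(w,W)^2\}\leqslant B^{2(i'-i)}k_{i+1}.$$
Now square, and integrate the remaining variables from right to left. The term of (S2) indexed by $\mathcal I$ is at most
$$B^{2m}N^{-1}\prod_{i\in\mathcal I,\ i<\max\mathcal I}(k_{i+1}/N).$$
There are fewer than $2^{m+1}$ terms, and every $k_i/N\geqslant1$. The proof for inner products is identical. □

*Proof of Lemma* 2. Let $A_k$ be the restriction of $A$ to centred piecewise polynomials. By Assumption 1, $S_k$ is the projection onto constants plus $A_kA_k^*$, so it is self-adjoint with range $\mathscr A_k$. Its nonzero eigenvalues are one and the eigenvalues of $A_k^*A_k$, which is a compression of $C_{WW}$. Compression does not increase the singular values of $C_{WW}-I$. The nonzero eigenvalues therefore satisfy $\lambda_i\geqslant\mu$ and $\sum_i|\lambda_i-1|^q\leqslant M$.

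Order them by decreasing $|\lambda_i-1|$ and put $\pi(x)=\prod_{i\leqslant r}(1-x/\lambda_i)$, using all of them if there are fewer than $r$. The bound on the coefficients is immediate, and $\pi(\lambda_j)=0$ for $j\leqslant r$. For $j>r$,
$$|\pi(\lambda_j)|\leqslant\prod_{i\leqslant r}(2|\lambda_i-1|/\mu)\leqslant\epsilon_r$$
by the arithmetic-geometric mean inequality. □

We shall use two consequences of orthogonality. For additive $\mathscr H$-valued functions $f$ and $f'$,
$$\|\phi-f\|_2^2=\|\phi-\Pi\phi\|_2^2+\|\Pi\phi-f\|_2^2,\tag{S3}$$
$$\|E\{(\phi_U-f)\otimes(\phi_V-f')\}-\Sigma_{UV|W}\|_{\rm HS}\leqslant\|\Pi\phi_U-f\|_2\|\Pi\phi_V-f'\|_2.\tag{S4}$$

*Proof of Proposition* 1. Here $A_k$ is an isometry, so $S_k=\Pi_k$. By (S4), $E\{\phi_U\otimes(I-S_k)\phi_V\}$ is within $L_n^2k^{-2s}$ of $\Sigma_{UV|W}$. For $k\geqslant n$, Lemma 1 with $N=\lfloor n/2\rfloor$ estimates it with risk $O(k^{1/2}/n)$. Take $k=\lceil n^{2(2s+1-\beta)/(4s+1)}\rceil$. □

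### S2. *Proof of Theorem 1*

The definitions in § 3·2 give $\bar m=o(\log n)$, $n/N=O(\log n)$ and
$$\log(1/\epsilon_{r_0})\sim2\log n,\qquad\log b\sim\frac{r\log r}{sq}\sim\frac{c\Lambda_n}{2sJ}.\tag{S5}$$

*Approximation.* Let $\phi\in\{\phi_U,\phi_V\}$, let $f\in\mathscr A_k$ be $\mathscr H$-valued, and let $\pi$ be as in Lemma 2. Since $S_k$ annihilates $\phi-\Pi_k\phi$, we have $\pi(S_k)(\phi-f)=\phi-f'$, where
$$f'=\Pi_k\phi-\pi(S_k)(\Pi_k\phi-f)\in\mathscr A_k.$$
Because $\Pi_k\phi-f=\Pi_k(\Pi\phi-f)$,
$$\|\Pi\phi-f'\|_2\leqslant L_nk^{-s}+\epsilon_r\|\Pi\phi-f\|_2.\tag{S6}$$

Start with $f=0$ and apply (S6) at resolution $k_0$ with degree $r_0$. By (S5) and $\|\Pi\phi\|_2\leqslant1$, the error is at most $2L_nk_0^{-s}$ for large $n$. Then apply (S6) with degree $r$ at $k_1,\ldots,k_J$. The spaces $\mathscr A_{k_i}$ are nested and $\epsilon_r\leqslant b^{-s}$, so the error after resolution $k_i$ is at most $(i+2)L_nk_i^{-s}$.

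The product of the polynomials used is $R_{z^*}$ for some $z^*\in\mathcal Z$. Thus $R_{z^*}\phi=\phi-f^*$, where
$$\|\Pi\phi-f^*\|_2^2\leqslant e_n=(J+2)^2L_n^2k_J^{-2s}=r_n\{c+o(1)\}.$$

*Stochastic error.* Let $\Delta$ be the largest error of the three estimated expressions in Step 1, over $z,z'\in\mathcal Z$. Each chain has length at most $2\bar m$, and its product of ratios $k_i/N$ is at most $b^{rJ(J+1)}$. By (S5),
$$rJ(J+1)\log b\sim(1-2\beta)(c/c_*)^2(1+1/J)\log n.$$
The number of chains, the factor $(2B^2)^{2\bar m}$ and the bound on $\sum|z_\alpha|$ are all $n^{o(1)}$. Lemma 1 and the choice of $J$ therefore give $E(\Delta)=O(n^{-\beta-\delta})$ for some $\delta>0$, uniformly over $\mathcal P_n$.

*Conclusion.* For every $z\in\mathcal Z$, the function $\phi-R_z\phi$ is additive. By Step 2,
$$\|R_{\hat z_U}\phi_U\|_2^2\leqslant\|R_{z^*}\phi_U\|_2^2+2\Delta.$$
By (S3), the additive function selected for $\phi_U$ is within squared distance $e_n+2\Delta$ of $\Pi\phi_U$. The same holds for $V$. Now (S4) gives
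$$\|\hat\Sigma_{UV|W}-\Sigma_{UV|W}\|_{\rm HS}\leqslant e_n+3\Delta.$$
The argument also applies with $V=U$. □

### S3. *Proof of Theorem 2*

We may take $d=2$, because further $W_j$ can be uniform and independent of everything else. Since $c>c_*$ is arbitrary, it suffices to obtain the separation $r_n\{c+o(1)\}$. The tridiagonal structure below resembles the hard instances for first-order optimization (Nesterov, 2004). The comparison of the two mixtures uses the idea of information percolation (Abbe & Boix-Adserà, 2020).

*Construction.* Let $\ell$ be an even integer with $\ell\sim2qc(\log n/\log\log n)^{1/2}$. In this proof, put
$$\eta=\{M/(2\ell)\}^{1/q},\qquad b=\lfloor\eta^{-1/s}\rfloor,\qquad a=n^{-\beta/2}\ell^{-s-2},$$
$$m_j=\min(j-1,\ell-j),\qquad k_j=4nb^{m_j}\quad(j=1,\ldots,\ell).$$

Divide the first axis into equal intervals $I_1,I_3,\ldots,I_{\ell-1}$ and the second into equal intervals $I_2,I_4,\ldots,I_\ell$. Let $Q_j$ be the rectangle with sides $I_j$ and $I_{j+1}$, where $I_{\ell+1}=I_1$. Divide $I_j$ into $k_j$ equal cells, each of width $\Delta_j=2/(\ell k_j)$, and give every cell an independent uniform sign.

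Fix a smooth function $h$ with compact support in $(0,1)$ such that $|h|\leqslant1$, $\int h=0$ and $\nu=\int h^2>0$. On each cell of $I_j$, let $h_j$ be $h$ with its argument rescaled to that cell, multiplied by the sign of the cell. Put $h_j=0$ outside $I_j$. Thus $h_j$ is a function of $w_1$ for odd $j$ and of $w_2$ for even $j$, and $\int h_j^2=2\nu/\ell$.

Let $T$ be the $\ell\times\ell$ tridiagonal matrix with unit diagonal and off-diagonal entries $\rho=\eta\nu/2$. For large $n$, the Neumann series, the cofactor formula and Hadamard's inequality give
$$|(T^{-1})_{ij}|\leqslant2\eta^{|i-j|},\qquad|(T^{-1})_{1\ell}|=\rho^{\ell-1}/\det T\geqslant\rho^{\ell-1}.\tag{S7}$$
Put $\tau=2\nu a^2(T^{-1})_{1\ell}/\ell$. For $\sigma=\pm1$, define a density with respect to the uniform distribution on $\{-1,1\}^2\times[0,1]^2$ by
$$p_\sigma=1-\eta+\frac{\eta\ell}{4}\Big(\sum_{j=1}^\ell1_{Q_j}+\sum_{j=1}^{\ell-1}h_jh_{j+1}\Big)+auh_1+\sigma avh_\ell+\tau uv.\tag{S8}$$
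It is positive for large $n$. Each $I_j$ is a side of two rectangles, so $p_\sigma$ integrates to one and both $W_j$ are uniform.

*Verification of the assumptions.* The law of $W$ is a mixture of the independence copula and another copula, with weight $\eta$ on the latter. Hence $\|C_{WW}-I\|\leqslant\eta\to0$. The range of $C_{WW}-I$ lies in the span of the $h_j$ and the centred indicators of the $I_j$, so its rank is at most $2\ell$. As $2\ell\eta^q=M$, Assumption 2 holds.

Regard $h_j$ as an element of the appropriate summand of the domain of $A$, and put $h_0=h_{\ell+1}=0$. Integration of (S8) gives $E(U)=E(V)=0$, $E(UV)=\tau$ and
$$C_{WW}h_j=h_j+\rho(h_{j-1}+h_{j+1}),\qquad A^*U=ah_1,\qquad A^*V=\sigma ah_\ell.$$
Consequently
$$\Pi U=a\sum_j(T^{-1})_{j1}h_j,\qquad\Pi V=\sigma a\sum_j(T^{-1})_{j\ell}h_j,\qquad\psi_{UV}=(1-\sigma)\tau,\tag{S9}$$
and $\psi_{UU},\psi_{VV}=1-O(a^2)$.

By (S7), the coefficient $a_j$ of $h_j$ in either projection satisfies $|a_j|\leqslant2a\eta^{m_j}\leqslant2ab^{-sm_j}$. Therefore
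$$\sum_j|a_j|\Delta_j^{-s}\leqslant2a\ell(2\ell n)^s=o(L_n).\tag{S10}$$
On $k$ equal subintervals, approximate $h_j$ either by zero or by its Taylor polynomials. The better choice has uniform error at most $C\min\{1,(k\Delta_j)^{-t}\}\leqslant C(k\Delta_j)^{-s}$. Hence (S10) implies Assumption 3, and (S8) belongs to $\mathcal B_n$ for every choice of signs. When $s=1$, the Sobolev norm of $h_j$ is $O(\Delta_j^{-1})$ and the regression operators have rank one, so (S10) also implies (4).

By (S9), $\sigma=1$ gives additive conditional independence and $\sigma=-1$ gives $\psi_{UV}=2\tau$. Since $\log(1/\rho)\sim(2q)^{-1}\log\log n$, (S7) gives $|\tau|\geqslant r_n\{c+o(1)\}$. By (2), this is the required separation. It remains to show that the two laws of the sample, averaged over the signs, have total variation distance tending to zero.

*Reduction to counting paths.* Write (S8) as the sum of the nonnegative pieces
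$$\tfrac14(1+4auh_1),\qquad\tfrac14(1+4\sigma avh_\ell),\qquad\tfrac{\eta\ell}4(1_{Q_j}+h_jh_{j+1})\quad(j<\ell),$$
and the nonnegative remainder $1/2-\eta+(\eta\ell/4)1_{Q_\ell}+\tau uv$. Reveal the piece from which each observation was drawn. Revealing information cannot decrease the total variation distance.

An observation from the first piece with $W_1\in I_1$ is a *$U$-mark* on its cell. One from the second piece with $W_2\in I_\ell$ is a *$V$-mark*. One from a piece of the third kind is a *link* between its two cells. The pieces and cells so recorded are independent of the signs, and their law does not involve $\sigma$. For each link, reveal also the product of the signs of its two cells.

Condition on all this information. On each connected component $\gamma$ of the graph of cells and links, the signs are now determined up to one uniform sign $\zeta_\gamma$, and these signs are independent. Observations other than marks are independent of the marks, and their law involves neither $\sigma$ nor the $\zeta_\gamma$.

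Suppose that $\gamma$ carries $N_\gamma$ $U$-marks and $N'_\gamma$ $V$-marks. Given $\zeta_\gamma=\pm1$, its $U$-marks have a product density $f_\pm=\prod_i(1\pm x_i)$ with respect to the uniform law, where $|x_i|\leqslant4a$. Write $f_\pm=F_\gamma(1\pm y_\gamma)$ with $F_\gamma=(f_++f_-)/2$. Then $\int y_\gamma F_\gamma=0$. Subadditivity of the squared Hellinger distance gives
$$\int y_\gamma^2F_\gamma=\int\frac{(f_+-f_-)^2}{2(f_++f_-)}\leqslant\int(f_+^{1/2}-f_-^{1/2})^2\leqslant32a^2N_\gamma.$$
Likewise the $V$-marks have density $F'_\gamma(1+\sigma\zeta_\gamma y'_\gamma)$, with the corresponding bound. Averaging over the $\zeta_\gamma$, the density of all marks is
$$\prod_\gamma F_\gamma F'_\gamma(1+\sigma y_\gamma y'_\gamma).$$
For either $\sigma$, its chi-squared divergence from $\prod_\gamma F_\gamma F'_\gamma$ is at most $\exp(2^{10}a^4\sum_\gamma N_\gamma N'_\gamma)-1$. Since total variation is bounded, it suffices to prove that
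$$a^4E\Big(\sum_\gamma N_\gamma N'_\gamma\Big)\to0.\tag{S11}$$

*Counting.* A $U$-mark and a $V$-mark in the same component are joined by a self-avoiding path of cells. Suppose that the path has $m$ cells, lying in $I_{j_1},\ldots,I_{j_m}$. Then $j_1=1$, $j_m=\ell$ and $|j_{i+1}-j_i|=1$, so there are at most $2^m$ possible index sequences.

For a given sequence there are at most $\prod_ik_{j_i}$ choices of cells. There are at most $n^{m+1}$ choices of distinct observations for the $m-1$ links and the two marks. Each choice occurs with probability at most $\prod_ik_{j_i}^{-2}$. Every sequence visits all of $1,\ldots,\ell$, and $\sum_jm_j=\ell(\ell-2)/4$. The expected contribution of a sequence is therefore at most
$$n\prod_{i=1}^m(n/k_{j_i})\leqslant n4^{-m}b^{-\ell(\ell-2)/4}.$$
Summing over sequences and over $m$ bounds the left-hand side of (S11) by $n^{1-2\beta}b^{-\ell(\ell-2)/4}$. Finally,
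$$\tfrac14\ell(\ell-2)\log b\sim\frac{c^2q}{2s}\log n=(c/c_*)^2(1-2\beta)\log n.$$
As $c>c_*$, (S11) follows. □

*Proof of Corollary* 1. Theorem 1 gives the upper bound for $\Sigma_{UV|W}$. On $\mathcal B_n$ it also gives estimators of $\psi_{UV}$, $\psi_{UU}$ and $\psi_{VV}$, by (2). Truncate the first to $[-1,1]$ and the others to $[1/2,1]$. The expression for $\Theta_{UV|W}$ in (2) is Lipschitz on this set, which gives its upper bound. Under (4), the same bounds hold by § 2·2.

If an estimator has maximal risk $R$, thresholding its norm at $x/2$ tests zero against norm at least $x$, with total error probability at most $4R/x$. This yields the test in (ii). Together with Theorem 2, it also yields the lower bounds on the risks. Let $c$ approach $c_*$ from each side. □

### S4. *Proofs of Theorem 3 and Corollary 2*

Shen et al. (2020) match moments within cells of a one-dimensional design. Here cells are linked to one another, so we must match moments indexed by trees.

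A *pattern* of size $m$ is a triple $\theta=(K,f_1,f_2)$, where $f_1,f_2\in\mathbb R^m$ and $K$ is a real $m\times m$ matrix whose row and column averages equal one. Such patterns form an affine space $\Xi_m$. Fix positive integers $\ell$ and $D$. Let $\mathcal T$ be the finite set of trees with between one and $\ell$ edges, a bipartition into left and right vertices, and an integer $0\leqslant r_e\leqslant D$ on each edge. For $T\in\mathcal T$, define
$$\Phi_T(\theta)=E\prod_{e=(x,y)}K(\xi_x,\xi_y)Y_e^{r_e},\qquad Y_e=f_1(\xi_x)+f_2(\xi_y),$$
where $x$ is the left endpoint of $e$, and the labels $\xi_x$ are independent and uniform on $\{1,\ldots,m\}$.

Write $\Phi=(\Phi_T)_{T\in\mathcal T}$. By the binomial theorem, adding independent $N(0,\tau)$ variables to the $Y_e$ changes $\Phi$ to $H_\tau\Phi$. Here $H_\tau$ is a linear map that tends to the identity as $\tau\to0$.

**Lemma 3.** *There is an $m$, depending on $\ell$ and $D$, with the following property. For every $\omega>0$ there are $\tau>0$ and $\theta_0,\theta_1\in\Xi_m$, with all entries of both matrices within $\omega$ of one, such that $\Phi(\theta_0)=H_\tau\Phi(\theta_1)$.*

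*Proof.* Let $\mathcal M$ be the affine hull of $\bigcup_m\Phi(\Xi_m)$. It is finite-dimensional and hence closed.

We first show that $H_\tau\mathcal M\subseteq\mathcal M$. Let $G_u$ be the linear map corresponding to the addition of independent variables uniform on $\{-u,u\}$. Let $P$ be the symmetric transition matrix of simple random walk on $\{1,\ldots,R\}$, with holding probability $1/2$ at the ends. From a pattern $\theta$, form a pattern $\theta'$ on pairs of labels by
$$K'\{(i,x),(j,y)\}=RK(i,j)P(x,y),\qquad f'_1(i,x)=f_1(i)-ux,\qquad f'_2(j,y)=f_2(j)+uy.$$
In $\Phi_T(\theta')$, the second labels receive weight $R^{-1}\prod_eP$. This is the law of a random walk indexed by $T$ with a uniform root. Its increments are bounded by one. Given that the root is farther than $\ell$ from both ends, they are independent uniform signs. Hence $\Phi(\theta')\to G_u\Phi(\theta)$ as $R\to\infty$, and $G_u\mathcal M\subseteq\mathcal M$. Convergence of moments in the central limit theorem gives $H_\tau=\lim_jG_{(\tau/j)^{1/2}}^{\,j}$, which proves the claim.

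Next we find a pattern at which the derivative of $\Phi$ has rank $\dim\mathcal M$. We use disjoint unions, as Erdős et al. (1979) did for subgraph densities. Replicating every label equally often leaves $\Phi$ unchanged, so $\Phi(\Xi_{m_0})$ has affine hull $\mathcal M$ for some $m_0$. Integration along segments shows that the ranges of the derivatives of $\Phi$ on $\Xi_{m_0}$ span the linear space parallel to $\mathcal M$. Choose finitely many points $\theta^1,\ldots,\theta^R$ whose ranges already span it.

Put $m=Rm_0$. Form the pattern whose matrix is block diagonal with blocks $RK^i$, and whose vectors are the concatenations of those of the $\theta^i$. A tree is connected and has one more vertex than edges, so $\Phi$ at this pattern is $R^{-1}\sum_i\Phi(\theta^i)$. Varying the blocks separately shows that the derivative has the required rank.

Since $\Phi$ is a polynomial map, it has this rank on a dense subset of $\Xi_m$. Choose $\theta_1$ in that subset with $\max|K-1|<\omega$. By the submersion theorem, the image of every neighbourhood of $\theta_1$ contains a neighbourhood of $\Phi(\theta_1)$ in $\mathcal M$. It therefore contains $H_\tau\Phi(\theta_1)$ for small $\tau>0$. □

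*Proof of Theorem* 3. Again take $d=2$. Fix $\ell>2/\delta$ and $D>2/\beta$, and take $m$ from Lemma 3. Reduce $\omega$ so that $\omega<1-\mu$ and $2m\omega^q\leqslant M$. Then take $\theta_0$, $\theta_1$ and $\tau$ from the lemma. None of these depends on $n$. Put $k=\lceil n^{1+\delta/2}\rceil$, and define $a>0$ by $a^2\tau=n^{-\beta-\delta}$.

Divide each axis into $k$ equal cells and each cell into $m$ equal subintervals. Label the subintervals of each cell by an independent uniform permutation of $1,\ldots,m$. Under hypothesis $i\in\{0,1\}$, use the pattern $\theta_i$ as follows. At a point with labels $(\xi,\xi')$, the density of $W$ is $K(\xi,\xi')$ and the regression function is $f=aY$, where $Y=f_1(\xi)+f_2(\xi')$. Put $\psi=ia^2\tau$.

The marginals are uniform, and $C_{WW}-I$ has rank at most $2m$ and norm at most $\omega$. Thus Assumptions 1 and 2 hold. Each component of $f$ is a step function of size $O(a)$ with at most $km$ jumps. Since $s\leqslant1/2$, for every $k'\geqslant1$,
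$$\|f-\Pi_{k'}f\|_2\leqslant Ca\min(1,km/k')^{1/2}\leqslant Ca(km/k')^s.$$
As $ak^s=o(L_n)$, all these distributions belong to the model for large $n$.

Regard each observation as an edge between its two cells. Under both hypotheses, the edges are independent, uniform on the $k^2$ pairs, and independent of the permutations. The expected number of cycles, including repeated edges, is at most $\sum_{j\geqslant1}(n/k)^{2j}\to0$. The expected number of subtrees with $\ell+1$ edges is $O\{n(n/k)^\ell\}\to0$. We may therefore condition on a graph that is a forest whose components have at most $\ell$ edges. After averaging over the permutations, its components are independent.

Let $\lambda(u,v;y)$ be $(1+uy)(1+vy)/4$ in Model I, and the product of two $N(y,1)$ densities in Model II. Under hypothesis $i$, the conditional density of $(U,V)$ is
$$E_Z\,\lambda\{u,v;a(Y+i\tau^{1/2}Z)\},\qquad Z\sim N(0,1).$$
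On one component, the density of the responses and of the positions within cells is thus
$$E\prod_{e=(x,y)}K(\xi_x,\xi_y)\,\lambda\{u_e,v_e;a(Y_e+i\tau^{1/2}Z_e)\}.\tag{S12}$$
Here $x$ and $y$ denote occupied subintervals, and their labels are uniform subject to being distinct within each cell.

Expand the indicator of distinctness as $\prod\{1-1(\xi_x=\xi_{x'})\}$, over pairs of occupied subintervals in the same cell. This writes (S12) as a linear combination of expressions of the same form, in which some subintervals are merged and the labels are independent. The coefficients are the same under both hypotheses, and their absolute sum is bounded in terms of $\ell$ and $m$. Each resulting graph is obtained from the original tree by splitting vertices. It is therefore a forest, and the expectation factorizes over its trees.

In Model I, $\lambda$ is quadratic in its last argument, so Lemma 3 makes the two densities equal. In Model II, expand $\prod_e\lambda(u_e,v_e;ay_e)$ about $y=0$ to total degree $D$. By Lemma 3, the polynomial part contributes equally under the two hypotheses. Derivatives of the normal density are integrable, so the remainder has $L_1$ norm in the responses at most $Ca^{D+1}\|y\|^{D+1}$. The variables substituted for $y$ have bounded moments. Summing over at most $n$ components gives total variation distance $O(na^{D+1})\to0$. □

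*Proof of Corollary* 2. Use Model II above with $\beta=2s$, $\omega\leqslant1/8$ and $\delta/2$ in place of $\delta$, and discard $V$. On the first two axes, map each subinterval affinely onto its left three quarters. This is a known transformation of the data, so the hypotheses remain indistinguishable. The new marginals are uniform on sets of measure $3/4$, and the joint density is at most $(4/3)^2(1+\omega)\leqslant2$.

Interpolate the regression components linearly across the gaps, and extend them as constants at the right endpoint. Their Hölder norms are then $O(ak^s)=o(1)$. The two error variances are $1$ and $1+n^{-2s-\delta/2}$, and the thresholding argument in the proof of Corollary 1 gives the result. □

## References

Abbe, E. & Boix-Adserà, E. (2020). An information-percolation bound for spin synchronization on general graphs. *Ann. Appl. Prob.* **30**, 1066–90.

Aronow, P. M. & Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

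Bickel, P. J. & Ritov, Y. (1988). Estimating integrated squared density derivatives: Sharp best order of convergence estimates. *Sankhyā* A **50**, 381–93.

Bornemann, F. A. & Deuflhard, P. (1996). The cascadic multigrid method for elliptic problems. *Numer. Math.* **75**, 135–52.

Erdős, P., Lovász, L. & Spencer, J. (1979). Strong independence of graphcopy functions. In *Graph Theory and Related Topics*. New York: Academic Press, pp. 165–72.

Ferrere, B., Gamboa, F. & Loubes, J.-M. (2026). Minimax additive regression under unknown dependent designs. arXiv:2609.39212.

Kong, W. & Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Adv. Neural Info. Proces. Syst.* **31**.

Lee, K.-Y., Li, B. & Zhao, H. (2016). On an additive partial correlation operator and nonparametric estimation of graphical models. *Biometrika* **103**, 513–30.

Lee, K.-Y., Liu, T., Li, B. & Zhao, H. (2020). Learning causal networks via additive faithfulness. *J. Mach. Learn. Res.* **21**.

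Li, B., Chun, H. & Zhao, H. (2014). On an additive semigraphoid model for statistical networks with application to pathway analysis. *J. Am. Statist. Assoc.* **109**, 1188–204.

Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Boston: Kluwer.

Park (2026). As cited in § 1.1.2 of *Extrapolation beyond overlap: Minimax risk and model sensitivity*, arXiv:2612.45279.

Robins, J., Li, L., Tchetgen Tchetgen, E. & van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*. Institute of Mathematical Statistics, pp. 335–421.

Robins, J., Tchetgen Tchetgen, E., Li, L. & van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.* **3**, 1305–21.

Shen, Y., Gao, C., Witten, D. & Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* **48**, 3589–618.

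Stone, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.* **13**, 689–705.

Tang, Y. & Li, B. (2026). A reproducing-kernel-based nonparametric test for conditional independence of functional data. arXiv:2603.13704.

Verzelen, N. & Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* **24**, 3683–710.

Winther, R. (1980). Some superlinear convergence results for the conjugate gradient method. *SIAM J. Numer. Anal.* **17**, 14–7.
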